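# Uniqueness of the Decomposition into Direct and Indirect Treatment Effects with Semi-Competing Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

With semi-competing risks, a treatment may act on a terminal event directly or through a non-terminal event. Existing decompositions of the total effect share one cross-world assumption, on the hazards of the terminal event. They add a second, which holds either the prevalence or the hazard of the non-terminal event fixed. The choice of the second assumption has been regarded as untestable and left to judgment. We prove a uniqueness theorem for this choice. Among all formulas for the counterfactual cumulative incidence that are continuous in the cumulative hazards and do not depend on the time scale, exactly one is compatible with the first assumption in every trial with finitely many arms. It is the formula that controls the hazard. If the first assumption is dropped, every such formula for the event-free probability amounts to choosing a joint distribution of latent event times. For a given two-arm trial, we find the exact set of counterfactual distributions that the first assumption allows. This yields a necessary and sufficient condition for the prevalence to be controllable, which the data can violate, and sharp bounds on the natural effects that need no second assumption.

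**Keywords:** Causal inference; Falsifiability; Hazard; Mediation; Partial identification.

## 1 Introduction

Semi-competing risks arise when a terminal event, such as death, ends the observation of a non-terminal event, such as relapse, while follow-up for death continues after relapse (Fine et al., 2001; Xu et al., 2010). To separate the direct and indirect effects of a treatment, one imagines that the non-terminal event responds to one treatment and the terminal event to another. Changing the second treatment changes who stays alive to relapse. One must therefore say which feature of the non-terminal event is held fixed.

Huang (2021) held fixed its prevalence among survivors. Fulcher et al. (2021) questioned the plausibility of the assumptions involved. Deng et al. (2023) split sequential ignorability into two parts. Part 1 concerns the hazards of the terminal event. Part 2 concerns the non-terminal event, and they proposed a version that controls its hazard in place of its prevalence. The two versions gave different conclusions in a leukemia study, where the authors argued informally that the prevalence could not stay fixed. They nevertheless described both versions as untestable, and they ended by asking which kind of risk ought to be controlled.

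Work on separable and interventional effects also controls hazards (Stensrud et al., 2022; Breum et al., 2024; Deng et al., 2024, 2026). It does so by assumption or by definition, so it does not say which alternatives are possible. The classical bounds on natural effects (Sjölander, 2009; Robins and Richardson, 2010) treat a mediator that death cannot preempt.

In this article, we keep part 1 and determine what it implies about part 2. In a given two-arm trial it leaves a set of counterfactual distributions, which we describe exactly (Theorems 1 and 2). The distribution obtained by controlling the prevalence can lie outside this set, so that version of part 2 is testable. Our main result, Theorem 3, considers all continuous formulas that do not depend on the time scale. Apart from the formula that controls the hazard, each of them returns, in some trial, counterfactual risks that no population satisfying part 1 can have. Theorem 4 describes what remains without part 1.

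The proofs use two older ideas. Theorem 1 combines the description of latent distributions compatible with competing risks data (Peterson, 1976; Bedford and Meilijson, 1997) with an envelope argument like that behind the instrumental inequality (Pearl, 1995). Theorems 3 and 4 use the fact that large triangular arrays are not inner products of bounded vectors (Kwapień and Pełczyński, 1970). A related obstruction appears in the theorem of Megrelishvili (2001) that weakly almost periodic functions on the group of increasing homeomorphisms of an interval are constant. We prove the versions that we need.

## 2 Framework and notations

Fix the end of study $t^*$ and a finite set of treatment arms. Event times take values in $(0,t^*]\cup\{\infty\}$. We use the potential outcomes of Huang (2021) and Deng et al. (2023).

Let $T_1(z_1)$ be the time of the non-terminal event under treatment $z_1$. Let $d\widetilde N_2(\cdot;z_2,n_1)$ be the point process of terminal events under treatment $z_2$ when the preceding non-terminal status is set to $n_1\in\{0,1\}$. Write $D(z_2)$ for the first point of $d\widetilde N_2(\cdot;z_2,0)$. In the world $(z_1,z_2)$, the terminal event time $T_2(z_1,z_2)$ equals $D(z_2)$ if $D(z_2)\le T_1(z_1)$, and we then call the terminal event direct. Otherwise it is the first point of $d\widetilde N_2(\cdot;z_2,1)$ after $T_1(z_1)$. Define

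$$
\begin{aligned}
F(t;z_1,z_2)&=\Pr\{T_2(z_1,z_2)\le t\},\\
S(t;z_1,z_2)&=\Pr\{T_1(z_1)>t,\ D(z_2)>t\},\\
G(t;z_1,z_2)&=\Pr\{T_1(z_1)\le t,\ T_1(z_1)<D(z_2)\}.
\end{aligned}
$$

The natural direct and indirect effects of arm 1 against arm 0 are

$$
\Delta_{\rm DE}(t)=F(t;0,1)-F(t;0,0),\qquad \Delta_{\rm IE}(t)=F(t;1,1)-F(t;0,1).
$$

Let $\mathcal P$ be the set of triples $P=(\Lambda_*,\Lambda_0,\Lambda_1)$ of absolutely continuous, nondecreasing functions on $[0,t^*]$ that vanish at zero, with $\Lambda_*(t)>0$ for $t>0$. These are the cumulative hazards of the non-terminal event, the direct terminal event, and the terminal event after a non-terminal event. Their derivatives are $\lambda_*,\lambda_0,\lambda_1$. We give $\mathcal P$ the supremum norm.

**Assumption 1 (Observed arms).** Each world $(z,z)$ is a Markov illness–death process with cumulative hazards $P_z=\{\Lambda_*(\cdot;z),\Lambda_0(\cdot;z),\Lambda_1(\cdot;z)\}\in\mathcal P$.

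A randomized trial identifies every $P_z$ under consistency and random censoring, provided that follow-up reaches $t^*$. The condition $\Lambda_*(t)>0$ gives positivity of both living states.

**Assumption 2 (Sequential ignorability, part 1, with Markovness).** For all $z_1,z_2$ and $s\le t\le t^*$,

$$
\Pr\{D(z_2)\le t,\ D(z_2)\le T_1(z_1)\}=\int_0^t S(u;z_1,z_2)\,d\Lambda_0(u;z_2),\tag{1}
$$

$$
\Pr\{T_2(z_1,z_2)>t\mid T_1(z_1)=s<D(z_2)\}=\exp\{\Lambda_1(s;z_2)-\Lambda_1(t;z_2)\}.\tag{2}
$$

This is the integrated form of Assumptions 1 and 6 of Deng et al. (2023). It says that the terminal event has the hazards of arm $z_2$ in every world $(z_1,z_2)$. Equation (1) is a constant-sum condition (Williams and Lagakos, 1977), and it does not imply independence. A *model* for the arms $(P_z)$ is any joint distribution of the potential outcomes that satisfies Assumptions 1 and 2.

**Remark 1.** We count a tie $T_1=D$ as a direct terminal event, because the terminal event responds to the status just before it. Deng et al. (2023) record ties the other way. Continuous hazards then force ties to have probability zero, which gives a submodel of ours. Our necessary conditions and our uniqueness theorem therefore hold under either convention.

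In a given world, put $r=e^{\Lambda_0(\cdot;z_2)}S$ and $V=e^{\Lambda_1(\cdot;z_2)-\Lambda_0(\cdot;z_2)}$. By (1), $dS=-dG-S\,d\Lambda_0$, so $dG=-e^{-\Lambda_0}dr$. Hence $r$ is a *survival curve*, meaning a right-continuous, nonincreasing, nonnegative function with $r(0)=1$. By (2),

$$
1-F(t)=S(t)+\int_0^t e^{\Lambda_1(s)-\Lambda_1(t)}\,dG(s).
$$

Integration by parts gives

$$
F(t;z_1,z_2)=1-e^{-\Lambda_1(t;z_2)}\Big\{1+\int_0^t r(s;z_1,z_2)\,dV(s;z_2)\Big\}.\tag{3}
$$

The only unknown in (3) is $r$, and the role of part 2 is to select it.

## 3 Natural direct and indirect effects

### 3.1 What part 1 identifies in a two-arm trial

Write $S_c=S(\cdot;0,0)$, $G_c=G(\cdot;0,0)$ and $Q_c=1-S_c-G_c$ for the observed curves in the control arm. Thus $Q_c$ is the cumulative incidence of direct terminal events. Let $G\vee G_c$ denote the distribution function of the smallest measure that dominates both $dG$ and $dG_c$.

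**Theorem 1.** *Let $P_0,P_1\in\mathcal P$ and let $r$ be a survival curve. Put $S=e^{-\Lambda_0(\cdot;1)}r$ and $dG=-e^{-\Lambda_0(\cdot;1)}dr$. A model with $r(\cdot;0,1)=r$ exists if and only if*

$$
(G\vee G_c)(t)+\max\{S(t),S_c(t)\}\le 1\qquad\text{for all }t\le t^*.\tag{4}
$$

Condition (4) expresses the fact that the worlds $(0,0)$ and $(0,1)$ share the time $T_1(0)$. Together with (3), it gives the identified set of the whole curve $F(\cdot;0,1)$. The bounds are explicit when the non-terminal event is harmful.

**Theorem 2.** *Fix $t$ and suppose that $\lambda_1(\cdot;1)\ge\lambda_0(\cdot;1)$ on $[0,t]$. The values of $F(t;0,1)$ over all models form a closed interval. Its lower endpoint is (3) evaluated at*

$$
r_{\max}(s)=\min_{0\le u\le s}e^{\Lambda_0(u;1)}\{1-G_c(u)\}.
$$

*Its upper endpoint is*

$$
1-e^{-\Lambda_0(t;1)}+\min_{\eta\ge0}\Big\{\eta+\int_0^t g_\eta\,dG_c+\int_0^t\max_{s\le u\le t}g_\eta(u)\,dQ_c(s)\Big\},
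$$

*where $g_\eta(s)=e^{\Lambda_0(s;1)}\{\kappa(s)-\eta\}^+$ and $\kappa(s)=e^{-\Lambda_1(t;1)}\{V(t;1)-V(s;1)\}$.*

Sharp bounds on $\Delta_{\rm DE}(t)$ and $\Delta_{\rm IE}(t)$ follow by subtraction. The proofs are in Appendices A and B.

### 3.2 Controlling the prevalence is testable

Let $w(t;z)=1-S(t;z,z)/\{1-F(t;z,z)\}$ be the prevalence among survivors in arm $z$. If the world $(z_1,z_2)$ has prevalence $w(\cdot;z_1)$, its cumulative incidence is

$$
F_{\rm prev}(t;z_1,z_2)=1-\exp\Big[-\int_0^t\{1-w(s;z_1)\}\,d\Lambda_0(s;z_2)-\int_0^t w(s;z_1)\,d\Lambda_1(s;z_2)\Big].
$$

This is Decomposition 1 of Deng et al. (2023). Put $\delta=\lambda_1-\lambda_0$ and

$$
\lambda_{\rm prev}(t)=\lambda_*(t;0)+w(t;0)\{\delta(t;1)-\delta(t;0)\}.
$$

**Corollary 1.** *A model in which the world $(0,1)$ has prevalence $w(\cdot;0)$ exists if and only if $\lambda_{\rm prev}\ge0$ almost everywhere and $r(t)=\exp(-\int_0^t\lambda_{\rm prev})$ satisfies (4).*

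Both conditions involve only observable quantities, and each can fail. The first fails if relapses have ceased in the control arm while treatment continues to lower the excess mortality after relapse.

For the second, take $\lambda_*=1$ and $\lambda_0=0$ in both arms, with $\lambda_1(\cdot;0)=0$ and $\lambda_1(\cdot;1)=2$. Then (4) forces $r(t)=e^{-t}$. Every model has

$$
F(2;0,1)=(1-e^{-2})^2\approx0.748,\qquad \Delta_{\rm IE}(2)=0.
$$

Yet $F_{\rm prev}(2;0,1)\approx0.897$, which gives an indirect effect of $-0.149$. Only a fraction $1-e^{-2}\approx0.865$ has relapsed by time 2, and nobody dies without relapse. The formula therefore reports more deaths than are possible.

### 3.3 Controlling the hazard is the only coherent choice

Decomposition 2 of Deng et al. (2023), denoted by $F_{\rm haz}$, is (3) with $r=e^{-\Lambda_*(\cdot;z_1)}$. We now compare it with all other ways of completing part 1.

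A *formula* is a map $\Phi$ that assigns a function $\Phi(P,P')$ on $[0,t^*]$ to each pair $P,P'\in\mathcal P$. It represents the claim that $F(\cdot;z_1,z_2)=\Phi(P_{z_1},P_{z_2})$. It may use all six cumulative hazards at all times, and it need not arise from holding any summary fixed. A *time change* is an increasing, piecewise linear bijection of $[0,t^*]$.

**Definition 1.** A formula is *regular* if it has the following two properties.

- *Invariance:* $\Phi(P\circ h,P'\circ h)(t)=\Phi(P,P')\{h(t)\}$ for every time change $h$.
- *Continuity:* for each $t$, $\Phi(P,P')(t)$ is continuous in $(P,P')$.

**Definition 2.** A formula is *coherent* if every finite family $(P_z)$ in $\mathcal P$ has a model with $F(\cdot;z_1,z_2)=\Phi(P_{z_1},P_{z_2})$ for all $z_1,z_2$.

Coherence says that no trial can refute the formula together with part 1. It is the precise meaning of an untestable part 2, and it corresponds to nonparametric saturation in missing data (Robins, 1997). Both $F_{\rm prev}$ and $F_{\rm haz}$ are regular; see Appendix C.

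**Remark 2.** Regularity is necessary for stable estimation by ranks. Suppose that estimators $\widehat\Phi_m(t)\in[0,1]$, based on $m$ fully observed individuals per arm, use the event times only through their order relative to one another and to $t$. Suppose also that they are consistent uniformly on compact subsets of $\mathcal P\times\mathcal P$. Then $\Phi$ is regular. Indeed, $E\widehat\Phi_m(t)$ is a finite linear combination of probabilities of orderings. These are invariant, and they are continuous because ties have probability zero. Both properties pass to the limit.

**Theorem 3.** *The formula $F_{\rm haz}$ is the only regular and coherent formula.*

The proof is in Appendix C. Its idea can be seen in a trial where each arm produces one type of event during its own short window. If a non-terminal window precedes a terminal window, (1) makes the two events uncorrelated. For the reverse order, a formula may assign a covariance $\gamma$, and invariance makes it assign the same $\gamma$ to every such pair. Now let $M$ windows of each type alternate. The covariances form a triangular array, which events on one probability space can have only if $|\gamma|=O(1/\log M)$. So the order of the windows cannot matter. Continuity carries this conclusion to hazards that act at the same time.

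Theorem 3 excludes controlling the prevalence, the cumulative incidence of the non-terminal event, or the event-free survival. It also excludes every regular perturbation of $F_{\rm haz}$, however small. Appendix E shows that the theorem fails if invariance or continuity is removed, or if coherence is required only up to a fixed number of arms.

### 3.4 Formulas that do not assume part 1

We now drop Assumption 2 and consider only the first event, as in the theory of separable effects for competing risks. An arm is any pair $P=(\Lambda_*,\Lambda_0)$ of absolutely continuous cumulative hazards, with no positivity requirement.

A formula $\Psi$ for the event-free probability is *realizable* if $\Psi(P,P)=e^{-\Lambda_*-\Lambda_0}$ and every finite family of arms admits times $T_1(z),D(z)$ with $S(\cdot;z_1,z_2)=\Psi(P_{z_1},P_{z_2})$. Their dependence is unrestricted. Regularity is defined as before.

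**Theorem 4.** *Let $\Psi$ be regular and realizable.*

*(i) For each $P,P'$ there is a pair of random variables $(X,Y)$ such that*

$$
\Psi(P\circ h,P'\circ h')(t)=\Pr\{X>h(t),\ Y>h'(t)\}
$$

*for all time changes $h,h'$ and all $0<t<t^*$.*

*(ii) If the realizing times can always be chosen to satisfy (1), then $\Psi(P,P')(t)=\exp\{-\Lambda_*(t)-\Lambda_0'(t)\}$ for $t<t^*$.*

By (i), such a formula commits its user to a joint distribution of two latent times on the whole square. This includes the region where the non-terminal event follows death, about which the data are silent (Tsiatis, 1975). By (ii), for regular realizable formulas, one of the two dismissible component conditions of Stensrud et al. (2022), taken without covariates, implies the other. The proof is in Appendix D.

## 4 Discussion

The choice between prevalence and hazard is less free than it has appeared. An analyst who accepts part 1, and wants a regular formula that no trial can contradict, must control the hazard. A sensitivity analysis given by a regular formula must relax part 1 as well, or else it will be incompatible with some data.

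Theorem 3 does not say that the hazard is in fact unchanged in a particular population. It concerns formulas intended for general use. The arms that refute a rival formula may be numerous, and their hazards may vanish over long periods. For one two-arm trial, Theorems 1 and 2 describe the remaining uncertainty. Corollary 1 is exact for the world $(0,1)$, the only cross-world distribution in the estimands. If the prevalence is also controlled in the world $(1,0)$, the mirrored conditions are necessary too, but we do not claim that the two sets of conditions are jointly sufficient. We have not developed sampling theory for these conditions or for the bounds.

Uniqueness depends on there being a single non-terminal event. Suppose there are two competing types. Generate all $D(z)$ from one common exponential threshold, and draw the time of the non-terminal event independently. Choose its type from the observed hazards if it precedes $D(z_1)$, and assign the first type otherwise. Part 1 holds and the resulting formula is regular, but the type-specific hazards depend on $z_2$. In larger multi-state models, therefore, controlling every hazard is a further substantive choice.

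# Appendix

Throughout, we take $t^*=1$ and write $R$ for $T_1$. We abbreviate the hazards of an arm $P$ as $(A,B,C)=(\Lambda_*,\Lambda_0,\Lambda_1)$, so that $V=e^{C-B}$. A prime denotes a second arm, never a derivative.

In every construction, the processes $d\widetilde N_2(\cdot;z,1)$ are Poisson with mean function $C_z$ and independent of everything else. Then (2) holds automatically.

## A Proof of Theorem 1

### A.1 Necessity

Let $\mu$ be the law of $R(0)$. It dominates both $dG$ and $dG_c$, so $(G\vee G_c)(t)\le\mu(0,t]$. Also $\mu(t,\infty]\ge\max\{S(t),S_c(t)\}$. Adding the two inequalities gives (4).

### A.2 Sufficiency

**Lemma 1.** *Let $B$ be a continuous cumulative hazard and $r$ a survival curve. Put $S=e^{-B}r$ and $dG=-e^{-B}dr$. Let $\mu$ be a probability measure on $(0,1]\cup\{\infty\}$ with $\mu\ge dG$ and $\mu(t,\infty]\ge S(t)$ for all $t$. Then there is a pair $(R,D)$ that has these $S$ and $G$ and satisfies (1), with $R\sim\mu$ and $\Pr(D>t)=e^{-B(t)}$.*

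*Proof.* Let $Q=1-G-S=\int_0^\cdot S\,dB$. The measure $\nu=\mu-dG-S(1)\delta_\infty$ is nonnegative and has mass $Q(1)$. It also satisfies $\nu(0,t]\le Q(t)$ for all $t$. The quantile coupling of $R\sim\nu$ and $D\sim dQ$ is therefore concentrated on $\{D\le R\}$.

Add two further pieces to this coupling. In the first, $R\sim dG$, and given $R=s$ the time $D$ has hazard $dB$ starting from $s$. The second is a mass $S(1)$ at $(\infty,\infty)$. The sum is a probability measure with $R\sim\mu$, and its two first-event incidences are $G$ and $Q$. This gives $S$ and (1). Finally,

$$
\Pr(D>t)=S(t)+\int_0^te^{B(s)-B(t)}dG(s)=e^{-B(t)}\{r(t)+1-r(t)\}=e^{-B(t)}.\qquad\square
$$

Assume (4). Let $\mu$ have distribution function $G\vee G_c$ on $(0,1]$, with the remaining mass at infinity. Lemma 1 applies with this $\mu$ both to $(B_0,e^{-A_0})$ and to $(B_1,r)$. Join the two couplings by taking $D(0)$ and $D(1)$ conditionally independent given $R(0)$. The worlds $(0,0)$ and $(0,1)$ then have the required distributions.

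Draw $R(1)$ independently, with survival function $e^{-A_1}$. Since $D(z)$ has survival function $e^{-B_z}$, the worlds $(1,0)$ and $(1,1)$ satisfy (1), and the latter has hazards $P_1$. $\square$

### A.3 Proof of Corollary 1

Write $w=w(\cdot;0)$. Differentiating (3) in the world $(0,1)$ gives

$$
dF=S\,dB_1+(1-F-S)\,dC_1 .
$$

If $S=(1-w)(1-F)$, this equation gives $F=F_{\rm prev}$. Conversely, if $S=(1-w)(1-F_{\rm prev})$, then $F$ and $F_{\rm prev}$ solve the same linear equation and coincide. So the prevalence equals $w$ exactly when

$$
r=e^{B_1}(1-w)(1-F_{\rm prev}).
$$

In the control arm, $S_c$ has logarithmic derivative $-\lambda_*-\lambda_0$, and overall survival has logarithmic derivative $-\lambda_0-w\delta$. This gives the classical relation between incidence and prevalence (Keiding, 1991),

$$
\frac{d}{dt}\log(1-w)=-\lambda_*(t;0)+w\,\delta(t;0).
$$

Hence $d\log r/dt=-\lambda_{\rm prev}$. This $r$ is a survival curve exactly when $\lambda_{\rm prev}\ge0$ almost everywhere, and Theorem 1 completes the proof. $\square$

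## B Proof of Theorem 2

A model on $[0,t]$ extends to $[0,1]$: let each time that has not yet occurred continue independently, with the corresponding hazard of its own arm. We therefore need (4) only on $[0,t]$.

Write $B=B_1$, $C=C_1$ and $H=1-r$. By (3),

$$
F(t;0,1)-\{1-e^{-B(t)}\}=e^{-C(t)}\int_0^tH\,dV=\int_0^t\kappa\,dH .
$$

Since $V$ is nondecreasing, this is monotone in $H$. Condition (4) is convex in $r$, so the attainable values form an interval.

### B.1 Lower endpoint

Put $f=e^B(1-G_c)$. By (4), $r(s)\le r(u)\le f(u)$ for $u\le s$, so $r\le r_{\max}$. For $s<s'$,

$$
r_{\max}(s)-r_{\max}(s')\le\max_{s\le u\le s'}\{f(s)-f(u)\}\le\int_s^{s'}e^B\,dG_c .
$$

Thus $r_{\max}$ has $dG\le dG_c$ and $S\le1-G_c$. It satisfies (4) and attains the lower endpoint.

### B.2 Upper endpoint

Let $\mathcal A$ be the set of measures $\alpha$ on $(0,t]$ with $\alpha(0,s]\le Q_c(s)$ for all $s$. Let $\mathcal H$ be the convex set of nonnegative measures $dH$ such that $e^{-B}dH\le dG_c+\alpha$ for some $\alpha\in\mathcal A$. Every solution of (4) has $dH\in\mathcal H$ and $H(t)\le1$, as is seen by taking $\alpha=(dG-dG_c)^+$.

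For a given $\alpha$, the pointwise largest such $H$ is

$$
H_\alpha(s)=\min\Big\{1,\int_0^se^B\,(dG_c+d\alpha)\Big\}.
$$

It satisfies (4). First, $(G\vee G_c)(s)\le G_c(s)+\alpha(0,s]\le1-S_c(s)$. Second, if $H_\alpha(s)<1$ then $(G\vee G_c)(s)=G(s)\le1-S(s)$, and if $H_\alpha(s)=1$ then $S(s)=0$.

Because $Q_c$ is continuous and vanishes at zero, $\mathcal A$ is weakly compact. Weak convergence of $\alpha$ gives convergence of $H_\alpha$ outside a countable set. The supremum is therefore attained, and it equals

$$
\sup\Big\{\int\kappa\,dH:\ dH\in\mathcal H,\ H(t)\le1\Big\}.
$$

The point $H=0$ satisfies the last constraint strictly. By Lagrange duality, the value is

$$
\min_{\eta\ge0}\Big\{\eta+\sup_{\mathcal H}\int(\kappa-\eta)\,dH\Big\}
=\min_{\eta\ge0}\Big\{\eta+\int g_\eta\,dG_c+\sup_{\mathcal A}\int g_\eta\,d\alpha\Big\}.
$$

The function $\bar g(s)=\max_{s\le u\le t}g_\eta(u)$ is nonnegative and nonincreasing. Hence

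$$
\int g_\eta\,d\alpha\le\int\bar g\,d\alpha\le\int\bar g\,dQ_c .
$$

Equality holds when $\alpha$ is the image of $dQ_c$ under the map that sends $s$ to the last maximizer of $g_\eta$ on $[s,t]$. $\square$

## C Proof of Theorem 3

### C.1 Regularity and coherence of the hazard formula

For a survival curve $r$, integration by parts gives $|\int_0^t r\,d(V-\widetilde V)|\le\|V-\widetilde V\|_\infty$. So (3) converges uniformly in $t$ when $r$ converges pointwise and $(B,C)$ converges uniformly. This proves continuity of $F_{\rm haz}$. It also shows that $w$ depends continuously on $P$ in the supremum norm, which gives continuity of $F_{\rm prev}$. Both formulas are invariant by a change of variables.

For coherence of $F_{\rm haz}$, take all $R(z)$ and $D(z)$ independent, with survival functions $e^{-A_z}$ and $e^{-B_z}$.

### C.2 An inequality for events

**Lemma 2.** *Let $U_1,\dots,U_M,W_1,\dots,W_M$ be events on one probability space, with $M\ge2$. Suppose that $\Pr(U_i\cap W_j)\ge p$ for $i<j$ and $\Pr(U_i\cap W_j)\le q$ for $i>j$. Then*

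$$
p-q\le\pi\Big/\sum_{d=2}^M\frac1d .
$$

*Proof.* The integral $(2\pi)^{-1}\int_0^{2\pi}(\pi-\theta)\sin(d\theta)\,d\theta$, for an integer $d$, equals $1/d$ if $d\ne0$ and zero if $d=0$. The Cauchy–Schwarz inequality and Parseval's identity then give Hilbert's inequality,

$$
\sum_{i\ne j}\frac{x_iy_j}{j-i}\le\pi\|x\|_2\|y\|_2\qquad(x,y\in\mathbb R^M).
$$

Apply it to the indicators of the events and take expectations. The right side is at most $\pi M$. The left side is at least

$$
(p-q)\sum_{i<j}\frac1{j-i}=(p-q)\,M\sum_{d=2}^M\frac1d.\qquad\square
$$

### C.3 Rescheduled arms

Fix $n\ge2$. A *schedule* $I$ consists of disjoint nondegenerate closed intervals $I_1<\dots<I_n$ in $[0,1)$, with $0\in I_1$. Its $k$th *gap* is the open interval between $I_k$ and $I_{k+1}$, or between $I_n$ and 1 if $k=n$.

Let $h_I$ be the continuous function that starts at zero, rises linearly by $1/n$ on each $I_k$, and is constant on the gaps. Put $P^I=P\circ h_I$. Since $h_I(t)>0$ for $t>0$, we have $P^I\in\mathcal P$.

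Call a pair of schedules $(I,J)$ *separated* if $I_1=J_1$ and all their other intervals are disjoint. Its *pattern* is the order of those other intervals. If two separated pairs have the same pattern, one time change carries the first to the second, affinely on each interval.

We shall use the following *exchange construction*. Suppose that $I_k$ and $J_l$, with $k,l\ge2$, are neighbours in a pattern. Inside their convex hull choose disjoint intervals

$$
I_k^1<J_l^1<I_k^2<J_l^2<\dots<I_k^M<J_l^M .
$$

Let $I^i$ be $I$ with $I_k$ replaced by $I_k^i$, and define $J^j$ likewise. The pairs $(I^i,J^j)$ have one pattern for all $i\le j$ and another for all $i>j$. The two patterns differ only by the exchange of these neighbours.

### C.4 Uniqueness

Let $\Phi$ be regular and coherent. Below, a model always means one that realizes $\Phi$. We include the reference arm $P^\circ=(t,0,t)$ in every family.

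*Step 1: the formula determines the marginal law of each non-terminal time.* Suppose the second arm of a world has $B=0$. Then (1) gives $\Pr(D\le t,D\le R)=0$, and hence $r(t)=\Pr(R>t)$. For an arm $P$ with non-terminal time $R$, (3) therefore gives

$$
e^t\{1-\Phi(P,P^\circ)(t)\}=1+\int_0^t\Pr(R>s)\,e^s\,ds .
$$

So $\Pr(R>t)$ is the same function $r_P(t)$ on $[0,1)$ in every model that contains $P$.

For a time change $h$, take a model containing $P\circ h$ and $P^\circ\circ h$. By (3) and invariance,

$$
\int_0^tr_{P\circ h}\,de^{h}=\int_0^{h(t)}r_P(s)\,e^s\,ds\qquad\text{for all }t.
$$

By right continuity, $r_{P\circ h}=r_P\circ h$.

A time change that fixes the intervals of $I$ pointwise leaves $P^I$ unchanged. Such time changes can move any point of a gap to any other point of that gap. Hence $r_{P^I}$ equals a constant $\rho_k$ on the $k$th gap. Any two schedules are related by a time change, so the numbers $1\ge\rho_1\ge\dots\ge\rho_n\ge0$ depend only on $P$ and $n$.

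*Step 2: the formula determines $r$ on the terminal windows.* Call an arm *nondegenerate* if $\lambda_1\ne\lambda_0$ almost everywhere. Let $P'$ be nondegenerate, let $(I,J)$ be separated, and consider the world $(P^I,P'^J)$ in any model.

By Step 1, its non-terminal time has no mass in a gap of $I$. So $G$, and hence $r$, is constant on each such gap. For $l\ge2$, the interval $J_l$ lies in one of these gaps. Let $x_l$ be the value of $r$ on $J_l$.

By (3), on $J_l$ the increments of $e^{C'\circ h_J}\{1-\Phi(P^I,P'^J)\}$ are $x_l$ times those of $V'\circ h_J$. The latter function is not constant on $J_l$, by nondegeneracy. So $\Phi$ determines $x_l$. By invariance, for fixed $P,P'$ and $n$, the value $x_l$ depends only on the pattern.

*Step 3: exchanging neighbours before $J_l$ does not change $x_l$.* Apply the exchange construction to an interval of $I$ and a neighbouring interval of $J$, both preceding $J_l$. By coherence, one model contains all the arms $P^{I^i}$ and $P'^{J^j}$.

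Let $s$ be the left endpoint of $J_l$, which is the same for all $j$. Let $U_i$ be the event that the non-terminal time of $P^{I^i}$ exceeds $s$. Let $W_j$ be the event that the time $D$ of $P'^{J^j}$ exceeds $s$. Then

$$
\Pr(U_i\cap W_j)=e^{-B'((l-1)/n)}\,x_l,
$$

where $x_l$ is evaluated at one pattern for $i\le j$ and at the other for $i>j$.

Apply Lemma 2, and apply it again with both index orders reversed. The two values of $x_l$ do not depend on $M$. Letting $M\to\infty$ shows that they are equal.

*Step 4: evaluation.* Consider the alternating pattern $I_2<J_2<I_3<J_3<\cdots$, and fix $l\ge2$. By Step 3, we may compute $x_l$ from a pattern that begins

$$
I_2<\dots<I_l<J_2<\dots<J_l .
$$

Here $J_2,\dots,J_l$ all lie in the $l$th gap of $I$. Thus $x_l=r(s)$, where $s$ is the left endpoint of $J_2$.

Put $\beta_n=B'(1/n)$. By (1),

$$
0\le\rho_l-S(s)=\Pr(R>s,\ D\le s)\le\beta_n .
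$$

Also $0\le r(s)-S(s)=r(s)(1-e^{-\beta_n})\le\beta_n$. Hence, for the alternating pattern,

$$
|x_l-\rho_l|\le\beta_n\qquad(l=2,\dots,n).\tag{5}
$$

*Step 5: passage to the limit.* Take $I_1=J_1=[0,1/n]$. For $l\ge2$, take $I_l<J_l$ inside $((l-1)/n,l/n)$. Then $h_I$ and $h_J$ are within $1/n$ of the identity, so $(P^I,P'^J)\to(P,P')$ as $n\to\infty$.

Let $\rho^{(n)}$ equal $\rho_l$ on $((l-1)/n,l/n]$. By (3) and (5),

$$
e^{C'(h_J(t))}\{1-\Phi(P^I,P'^J)(t)\}=1+\int_0^{h_J(t)}\rho^{(n)}\,dV'+\epsilon_n,
$$

where

$$
|\epsilon_n|\le\beta_n\int_0^1|dV'|+\int_0^{1/n}|dV'|\to0 .
$$

The functions $\rho^{(n)}$ are monotone, take values in $[0,1]$, and do not depend on $P'$. By Helly's theorem, a subsequence converges pointwise to some $\rho$. Continuity of $\Phi$ and dominated convergence give

$$
\Phi(P,P')(t)=1-e^{-C'(t)}\Big\{1+\int_0^t\rho\,dV'\Big\}\tag{6}
$$

for every nondegenerate $P'$, with the same $\rho$.

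Now let $P$ be nondegenerate too, and set $P'=P$ in (6). By coherence, $\Phi(P,P)$ is the observed cumulative incidence, which is (3) with $r=e^{-A}$. Thus $\int_0^t(\rho-e^{-A})\,dV=0$ for all $t$. The derivative of $V$ is nonzero almost everywhere, so $\rho=e^{-A}$ almost everywhere. By (6), $\Phi=F_{\rm haz}$ on all nondegenerate pairs.

Finally, $(A,B,C+\varepsilon t)$ is nondegenerate for all but countably many $\varepsilon>0$. Nondegenerate arms are therefore dense, and continuity extends the equality to $\mathcal P\times\mathcal P$. $\square$

## D Proof of Theorem 4

### D.1 Representation by latent times

Include the arm $O=(0,0)$ in every family. Both of its times are infinite almost surely. So $\Psi(P^I,O)$ is the survival function of the non-terminal time of $P^I$, and by invariance it is constant on each gap of $I$. Likewise, the time $D$ of $P'^J$ has no mass in a gap of $J$.

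Let $(I,J)$ be separated, and let $t$ lie in gap $k$ of $I$ and gap $l$ of $J$. By invariance, $\Psi(P^I,P'^J)(t)$ depends only on $k$, $l$ and the pattern. Any two patterns in which these gaps meet are linked by exchanges of neighbours lying on the same side of $t$. The argument of Step 3, applied to the events at time $t$, shows that such exchanges leave the value unchanged.

Call this value $y_{kl}$. It lies in $[0,1]$. It is nonincreasing in each index, because $\Psi$ is nonincreasing in $t$. We claim that

$$
y_{kl}-y_{k+1,l}-y_{k,l+1}+y_{k+1,l+1}\ge0\qquad(1\le k,l<n).\tag{7}
$$

Choose a pattern in which $I_{k+1}$ and $J_{l+1}$ are neighbours, and apply the exchange construction to them. Let $s_-$ and $s_+$ be times just before and just after their convex hull. In a realization of all these arms, let $R_i$ be the non-terminal time of $P^{I^i}$ and $D_j$ the time $D$ of $P'^{J^j}$. Put $U_i^\pm=\{R_i>s_\pm\}$ and $W_j^\pm=\{D_j>s_\pm\}$. For all $i,j$,

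$$
\Pr(U_i^-\cap W_j^-)=y_{kl},\qquad \Pr(U_i^+\cap W_j^+)=y_{k+1,l+1}.
$$

Now evaluate $\Psi$ at a time between $I_{k+1}^i$ and $J_{l+1}^j$. Since the times have no mass in their own gaps,

$$
\Pr(U_i^+\cap W_j^-)=y_{k+1,l}\quad(i\le j),\qquad \Pr(U_i^-\cap W_j^+)=y_{k,l+1}\quad(i>j).
$$

The event $(U_i^-\setminus U_i^+)\cap(W_j^-\setminus W_j^+)$ has nonnegative probability. Hence

$$
\Pr(U_i^+\cap W_j^-)\le y_{kl}-y_{k,l+1}+y_{k+1,l+1}\qquad(i>j).
$$

Lemma 2, applied to $U_i^+$ and $W_j^-$ with $M\to\infty$, proves (7).

Fix time changes $h,h'$ and $t\in(0,1)$. For large $n$, choose a separated pair with a sufficiently short common first interval. For $k\ge2$, place $I_k$ inside the preimage of $((k-1)/n,k/n)$ under $h$, and $J_k$ inside its preimage under $h'$. We can arrange that $t$ lies in gap $\lfloor nh(t)\rfloor$ of $I$ and gap $\lfloor nh'(t)\rfloor$ of $J$. Then $\|h_I-h\|_\infty\le1/n$ and $\|h_J-h'\|_\infty\le1/n$. By continuity,

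$$
\Psi(P\circ h,P'\circ h')(t)=\lim_{n\to\infty}y^{(n)}_{\lfloor nh(t)\rfloor,\lfloor nh'(t)\rfloor}=:\Theta\{h(t),h'(t)\}.
$$

The function $\Theta:(0,1)^2\to[0,1]$ is nonincreasing in each argument, and by (7) its rectangle increments are nonnegative. It is continuous, because $h$ and $h'$ can be chosen to depend continuously on their values at $1/2$. So there is a measure on $(0,1]^2$, of total mass at most one, that gives mass $\Theta(u,v)$ to $(u,1]\times(v,1]$. Place any remaining mass at the origin, and let $(X,Y)$ have the resulting law. This proves (i).

### D.2 Adding part 1

Define $\Phi$ on $\mathcal P\times\mathcal P$ by (3), with $r=e^{B'}\Psi$. It is coherent by hypothesis, and it is regular by Section C.1. By Theorem 3, $\Phi=F_{\rm haz}$.

Since $\Psi$ does not involve $C'$, we may take $C'=B'+t$. Then $V'=e^t$, and (3) with right continuity gives $r=e^{-A}$ on $[0,1)$. Continuity removes the requirement that $A$ and $A'$ be positive. $\square$

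## E The conditions cannot be removed

Let the times $R^*(z)$ be independent of one another and of all other variables, with survival functions $e^{-A_z}$. The first three examples define a formula through (3) by giving $r$ for the world $(P,P')$. In each, $r=e^{-A}$ when $P'=P$, and the formula differs from $F_{\rm haz}$.

**Without continuity.** Take one unit-rate Poisson process on $[0,1]\times[0,\infty)$. Let $D(z)$ be the time of its first point below the graph of $\lambda_0(\cdot;z)$. Put $R(z)=R^*(z)$ if $R^*(z)<D(z)$, and $R(z)=\infty$ otherwise. In the joint filtration, each $R(z_1)$ is a stopping time and $D(z_2)$ has hazard $\lambda_0(\cdot;z_2)$. So (1) holds, and

$$
r(t)=1-\int_0^t\exp\Big\{-A(s)-\int_0^s(\lambda_0-\lambda_0')^+\Big\}\,dA(s).
$$

This formula is invariant and coherent.

**Without invariance.** On $[0,1/2]$, let $D(z)$ be the first time that $B_z$ reaches a common standard exponential variable. If this has not happened by time $1/2$, let $D(z)$ continue independently with hazard $dB_z$. Put $R(z)=\infty$ if $D(z)\le1/2<R^*(z)$, and $R(z)=R^*(z)$ otherwise. Then (1) holds on each half of the study. We have $r(t)=e^{-A(t)}$ for $t\le1/2$, and afterwards

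$$
r(t)=q\,e^{-A(t)}+(1-q)\,e^{-A(1/2)},\qquad q=\exp[-\{B(1/2)-B'(1/2)\}^+].
$$

This formula is continuous and coherent.

**With at most $K$ arms.** Put $\varepsilon=e^{-A(1)}\min(1,\|B-B'\|_\infty)$ and

$$
r_\varepsilon(t)=1-\int_0^te^{-A}\{1+\varepsilon(1-e^{-B'})\}\,dA .
$$

Then $0\le r_\varepsilon\le e^{-A}$ and $e^{-B'}\{1+\varepsilon(1-e^{-B'})\}\le1$. So Lemma 1 applies when $\mu$ has survival function $e^{-A}$.

Given $K$ arms, take the $D(z)$ independent. For each $z_1$, choose one arm uniformly at random and couple $R(z_1)$ to that arm's $D$ as in Lemma 1. Every world is then a mixture of two couplings that satisfy (1), and it has $r=r_{\varepsilon/K}$. Smaller families can be padded with extra arms. This regular formula is therefore compatible with every trial that has at most $K$ arms.

**Without part 1.** Let each $D(z)$ be the first time that $B_z$ reaches a common standard exponential variable. Put $R(z)=R^*(z)$ if $R^*(z)<D(z)$, and $R(z)=\infty$ otherwise. Then

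$$
\Psi(P,P')(t)=e^{-B'(t)}-\int_0^t e^{-A(s)-\max\{B(s),B'(t)\}}\,dA(s)
$$

is regular and realizable, and it differs from $e^{-A-B'}$.
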